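# DP-AdamBC Needs One Variance Bound (And No Unrolling of Momentum)

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-AdamBC is a private version of Adam that subtracts the variance of the privacy noise from the second moment estimate. Tang, Shpilevskiy and Lécuyer justify it with a consistency theorem, and give convergence bounds for it and for DP-Adam. We give short, self-contained proofs on both subjects. Consistency follows in a few lines from one variance bound for moving averages. The same bound replaces all tail estimates in the convergence analysis, and a pathwise identity removes momentum. One argument then covers both algorithms, with or without momentum. For DP-Adam it matches or improves every published constant. For DP-AdamBC the published bound contains the logarithm of a negative number. We prove a corrected bound, and show that any correction must depend on the numerical stability constant.

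## 1 Introduction

Adam (Kingma and Ba 2015) divides an average of gradients by the square root of an average of squared gradients. Training with Differential Privacy (DP) adds Gaussian noise of variance $\Phi$ to each coordinate, which shifts the second average by $\Phi$. DP-AdamBC (Tang, Shpilevskiy and Lécuyer 2024; TSL below) subtracts this shift.

The main theorem of TSL, their Proposition 2, says that the corrected update consistently estimates the update Adam aims for. Their longest argument, in Appendix F, concerns convergence without stationarity. It has four separate proofs. Each combines a sub-exponential tail bound with lemmas of Défossez et al. (2022), and the two proofs with momentum expand every update over all earlier gradients.

This paper has three results.

1. We prove the consistency theorem in full, with a rate, and with no condition linking $\beta_1$, $\beta_2$ and $t$ (Proposition 1).
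2. We prove one convergence bound for all four cases (Proposition 2). The proof has no tail bound, auxiliary iterate, stopping time, or double sum over time.
3. We show that the printed convergence statements need two corrections (Proposition 3 and Appendix C).

No lemma is imported from the papers cited.

## 2 Moving Averages under Differential Privacy

Operations on vectors are coordinatewise. At step $t$ the optimizer receives
$$g_t=\bar g_t+z_t,\qquad \|\bar g_t\|\le C,\qquad z_t\sim\mathcal N(0,\Phi I_d).$$
Here $\bar g_t$ is the clipped minibatch gradient and $\Phi=(\sigma C/B)^2>0$, for noise multiplier $\sigma$ and batch size $B$. The noise $z_t$ is independent of $\bar g_t$ and of the past. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ steps.

For $0\le\beta<1$, define
$$w_t(\beta)=\frac{1-\beta}{1-\beta^t},\qquad \operatorname{Av}^\beta_t(x)=w_t(\beta)\sum_{k=1}^t\beta^{t-k}x_k .$$
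Adam's estimates are $\hat m_t=\operatorname{Av}^{\beta_1}_t(g)$ and $\hat v_t=\operatorname{Av}^{\beta_2}_t(g^2)$. The following standard fact is the only concentration estimate we use.

**Lemma 1.** *If real random variables $\xi_k$ are centered and uncorrelated, with $\mathbb E\xi_k^2\le s^2$, then*
$$\mathbb E\big[\operatorname{Av}^\beta_t(\xi)^2\big]\le s^2w_t(\beta)\le s^2(1-\beta+1/t).$$

*Proof.* The weights sum to one and the largest is $w=w_t(\beta)$, so their squares sum to at most $w$. Also $w=1-\beta+w\beta^t$, and $w\beta^t$ is at most the smallest weight, hence at most $1/t$. ∎

## 3 Guarantees for the Corrected Update

**Consistency.** The first result uses the stationarity model of TSL.

**Assumption 1 (Stationarity).** The $\bar g_t$ are independent and identically distributed.

**Proposition 1 (Consistency).** *Under Assumption 1, in every coordinate with $\mathbb E\bar g_1^2>0$,*
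$$\frac{\hat m_t}{\sqrt{\max(\hat v_t-\Phi,0)}}\ \longrightarrow\ \frac{\mathbb E\bar g_1}{\sqrt{\mathbb E\bar g_1^2}}$$
*in probability, as $\beta_1,\beta_2\to1$ and $t\to\infty$ in any manner. The error is $O_{\mathbb P}\big(\sqrt{1-\beta_1}+\sqrt{1-\beta_2}+t^{-1/2}\big)$.*

The positivity condition only says that the limit is defined. The left side may be given any value when its denominator vanishes. Appendix A has the proof.

**Convergence.** We now replace stationarity by the assumptions of TSL's Appendix F.

**Assumption 2 (Smooth objective).** The objective satisfies $F\ge F_*$, its gradient is $L$-Lipschitz, and $\mathbb E_{t-1}\bar g_t=\nabla F(\theta_{t-1})$.

The last condition holds when unbiased stochastic gradients have norm at most $C$, so that clipping is inactive. As in both earlier analyses, the factor $1/(1-\beta_1^t)$ is omitted from the first moment. Put
$$\omega=1-\beta_2,\qquad \rho=\beta_1/\beta_2,\qquad w_t=w_t(\beta_2),\qquad F_t=F(\theta_t).$$
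Starting from a fixed $\theta_0$ and $m_0=0$, both algorithms are
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad D_t=\sqrt{\psi_t(\hat v_t)},\qquad \theta_t=\theta_{t-1}-\eta\,m_t/D_t .$$
The table gives $\psi_t$ and the constants in our bound.

| | DP-Adam, stability constant $\epsilon>0$ | DP-AdamBC, stability constant $\gamma'>0$ |
|---|---|---|
| $\psi_t(x)$ | $x+\epsilon w_t$ | $\max(x-\Phi,\gamma')$ |
| $\epsilon$ | as given | $\Phi$ |
| $R^2$ | $\max(C^2+\Phi,\,2\epsilon)$ | $C^2+\Phi$ |
| $M^2$ | $R^2$ | $\max(C^2,\gamma')$ |
| $\kappa^2$ | $1$ | $1+2\Phi/\gamma'$ |

The DP-Adam column is the iteration that TSL analyze using unnormalized sums and step size $\eta_t=\eta(1-\beta_1)/\sqrt{w_t}$. Our proof also covers $\psi_t(x)=x+\epsilon$, with the same constants.

**Proposition 2 (Convergence).** *Let Assumption 2 hold, with $0\le\beta_1<\beta_2<1$, $\eta>0$ and $T\ge1$. Set*
$$\Lambda=\ln\Big(1+\frac{R^2}{\omega\epsilon}\Big)-T\ln\beta_2 .$$
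*Then both algorithms satisfy*
$$\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2M(F_0-F_*)}{\eta}+\frac{d\Lambda}{1-\rho}\left(\frac{(4+3\sqrt{\beta_1})\kappa^4M^2}{\sqrt\omega}+\frac{(1+\beta_1)\kappa^2\eta LM}{\omega}\right).\tag{1}$$

Appendix B has the proof. With $\eta=T^{-1/2}$, $\beta_2=1-1/T$ and the other parameters fixed, the average squared gradient is $O(\ln T/\sqrt T)$.

**Recovering the published bounds.** TSL treat $\epsilon$ as negligible in DP-Adam, so for this comparison take $2\epsilon\le C^2+\Phi$. Their bounds contain a parameter $\delta$ that replaces the gradient bound of Défossez et al. We read it as a bound on the size of a private gradient, and allow every $\delta\ge\sqrt{C^2+\Phi}$. Their printed threshold for $\delta$ has the units of a squared gradient, and Appendix C shows that it cannot be taken literally.

For DP-Adam with $\beta_1=0$, dividing (1) by $T$ gives exactly their bound at the smallest value $\delta=\sqrt{C^2+\Phi}$, with no failure probability.

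With momentum, the bound concerns an index $\tau\in\{0,\dots,T-1\}$ drawn with $\mathbb P(\tau=j)\propto1-\beta_1^{T-j}$, as in Défossez et al. Each of these probabilities is at most $1/\max(\tilde T,1)$, where $\tilde T=T-\beta_1/(1-\beta_1)$. In (1), write $1+\beta_1=(1-\beta_1)+2\beta_1$ and use
$$\frac{2\eta LM}{\omega}\le\frac{2\eta^2L^2}{\omega^{3/2}}+\frac{M^2}{2\sqrt\omega}.$$
This gives
$$\mathbb E\|\nabla F(\theta_\tau)\|^2\le\frac{2M(F_0-F_*)/\eta+\kappa^4E\Lambda}{\max(\tilde T,1)},\qquad E=\frac d{1-\rho}\left(\frac{(1-\beta_1)\eta LM}{\omega}+\frac{2\beta_1\eta^2L^2}{\omega^{3/2}}+\frac{7.5M^2}{\sqrt\omega}\right).$$
For DP-Adam this implies their bound, which has $\delta$ in place of $M=R$ and $12\sqrt{(1-\beta_1)/(1-\rho)}\ge12$ in place of $7.5$.

**Dependence on the stability constant.** For DP-AdamBC with $\gamma'\le C^2$, we have $M=C\le\sqrt{\delta^2-\Phi}$. The same calculations then give TSL's bounds with two changes: the sign inside the logarithm is reversed, and the second term gains a factor of at most $\kappa^4$.

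Some change is unavoidable, since their expression $\ln\big(1-\frac{C^2+\Phi}{\omega\Phi}\big)$ is undefined. Chooi et al. (2025) restate it with an absolute value. That version does not involve $\gamma'$, and the next result rules it out.

**Proposition 3.** *Let $T\ge2$, $\beta_1=0$ and $\Phi=1/(24T)$. There is a problem satisfying Assumption 2, with $d=C=L=1$ and $F_0=F_*$, on which DP-AdamBC satisfies*
$$\liminf_{\gamma'\to0}\ \frac1T\sum_{t=0}^{T-1}\mathbb E\,F'(\theta_t)^2\ge\frac14$$
*for every $\eta>0$ and $\beta_2\in(0,1)$.*

At $\eta=T^{-1/2}$ and $\beta_2=1-1/T$, the version with an absolute value would bound this average by $O(\ln T/\sqrt T)$.

**Relation to earlier proofs.** Our proof of Proposition 1 is the finite-variance case of the classical weak law for weighted averages (see Jamison, Orey and Pruitt 1965). TSL also argue through second moments. The saving is that neither estimator's variance has to be computed, and one lemma treats both.

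For Proposition 2, the logarithmic sum and the comparison with a predictable denominator come from Ward, Wu and Bottou (2019) and Défossez et al. (2022). Wang et al. (2023) also build that denominator from a constant noise bound. Zou et al. (2019) handle momentum by comparing consecutive updates.

The closest precedent for our Lemma 3 is Alacaoglu et al. (2020), who solve the momentum recursion for the gradient and avoid auxiliary iterates. Their nonconvex result concerns AMSGrad, whose denominators are monotone, and its bound is polynomial in $1/\epsilon$. Jin et al. (2026) obtain a pathwise inequality of the same shape for Adam under much weaker assumptions. They use an auxiliary iterate and a stopping time, and take $\beta_2=1-1/T$.

Three steps make the present proof short while preserving the constants:

- Smoothness is applied in both directions along each step, so the momentum terms telescope.
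- The dependence between numerator and denominator is handled by a single application of Cauchy–Schwarz.
- A tangent line and Lemma 1 replace the tail and union bounds.

## A Proof of Proposition 1

Fix a coordinate, and let $\mu=\mathbb E\bar g_1$ and $\nu=\mathbb E\bar g_1^2>0$. Each of the sequences $g_k-\mu$ and $g_k^2-\Phi-\nu$ is i.i.d. and centered. Each has finite variance, because $\bar g_k$ is bounded and $z_k$ is Gaussian. By Lemma 1,
$$\mathbb E\big\|(\hat m_t,\ \hat v_t-\Phi)-(\mu,\nu)\big\|^2=O\big((1-\beta_1)+(1-\beta_2)+1/t\big).$$
The map $(x,y)\mapsto x/\sqrt{\max(y,0)}$ is Lipschitz near $(\mu,\nu)$, so Markov's inequality gives both the limit and the rate. ∎

## B Proof of Proposition 2

Let $V_t=\epsilon+\sum_{k=1}^t\beta_2^{t-k}g_k^2$, with $V_0=\epsilon$, and write
$$G_t=\nabla F(\theta_{t-1}),\qquad u_t=\frac{m_t}{D_t},\qquad a_t=\frac{g_t}{\sqrt{V_t}},\qquad b_t=\frac{m_t}{\sqrt{V_t}} .$$
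Set $u_0=b_0=\hat v_0=0$. In each coordinate, $|G_t|\le C$ and $\mathbb E_{t-1}g_t^2\le R^2$. The weights $w_t$ decrease from $w_1=1$ and are at least $\omega$. The definitions give
$$\hat v_t=(1-w_t)\hat v_{t-1}+w_tg_t^2,\qquad V_t\ge\beta_2V_{t-1}+g_t^2,\qquad (1-w_t)w_{t-1}=\beta_2w_t\quad(t\ge2).\tag{2}$$

**What we use about the denominator.** Each $\psi_t$ is nondecreasing and $1$-Lipschitz. From the table,
$$\kappa^2\psi_t(x)\ge x+\epsilon w_t,\qquad \psi_t(R^2)\le(4M/3)^2,\qquad C\le M,\qquad \sqrt\epsilon\le R\le\kappa M.\tag{3}$$
For DP-AdamBC, the first inequality follows from $x+\Phi=(x-\Phi)+2\Phi\le(1+2\Phi/\gamma')\psi_t(x)$. In particular, for both algorithms,
$$\kappa^2D_t^2\ge w_tV_t,\qquad |u_t|\le\kappa|b_t|/\sqrt\omega.\tag{4}$$
Finally, for $t\ge2$,
$$-\kappa^2w_tD_{t-1}^2\le D_t^2-D_{t-1}^2\le w_tg_t^2.\tag{5}$$
If $\psi_t$ does not depend on $t$, this holds because $D_t^2-D_{t-1}^2$ lies between $0$ and $\hat v_t-\hat v_{t-1}=w_t(g_t^2-\hat v_{t-1})$, and $\hat v_{t-1}\le\kappa^2D_{t-1}^2$. If $\psi_t(x)=x+\epsilon w_t$, the upper bound holds because $w_t$ decreases. The lower bound then follows from $D_t^2=w_tV_t\ge\beta_2w_tV_{t-1}=(1-w_t)D_{t-1}^2$.

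The rest of the proof does not distinguish the algorithms.

**Lemma 2 (Logarithmic sums).** *Let $q=(1-\beta_1)/(1-\rho)\ge1$ and $Q=\sum_{t<T}\|b_t\|^2+\|b_T\|^2/(1-\beta_1)$. Then*
$$\mathbb E\sum_{t=1}^T\|a_t\|^2\le d\Lambda,\qquad \sum_{t=2}^Tw_t\le\Lambda,\qquad \mathbb EQ\le qd\Lambda .$$

*Proof.* By (2) and $1-x\le\ln(1/x)$,
$$a_t^2\le\ln\frac{V_t}{\beta_2V_{t-1}},\qquad w_t\le\ln\frac{w_{t-1}}{\beta_2w_t}\quad(t\ge2).$$
Both sums telescope. The first claim follows from Jensen's inequality and $\mathbb EV_T\le\epsilon+R^2/\omega$. The second follows from $1/w_T\le1/\omega\le R^2/(\omega\epsilon)$.

Convexity gives $m_t^2\le\beta_1m_{t-1}^2+(1-\beta_1)g_t^2$, so $b_t^2\le\rho b_{t-1}^2+(1-\beta_1)a_t^2$. Summing,
$$(1-\rho)\sum_{t<T}b_t^2+b_T^2\le(1-\beta_1)\sum_{t\le T}a_t^2 .$$
Since $\rho\ge\beta_1$, this proves the third claim. ∎

**Lemma 3 (Removing momentum).** *The sum $P=\sum_{t=1}^T\langle G_t,g_t/D_t\rangle$ satisfies*
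$$\mathbb EP\le\frac{F_0-F_*}{\eta}+\frac{\kappa^2d\Lambda}{2(1-\rho)}\left(\frac{(1+\beta_1)\eta L}{\omega}+\frac{3\sqrt{\beta_1}\,C}{\sqrt\omega}\right).$$

*Proof.* Set $r_1=0$ and $r_t=m_{t-1}(1/D_{t-1}-1/D_t)$ for $t\ge2$. Dividing the momentum recursion by $D_t$ gives
$$(1-\beta_1)\,g_t/D_t=(u_t-\beta_1u_{t-1})+\beta_1r_t.\tag{6}$$

For $t<T$, apply smoothness from $\theta_{t-1}$ to $\theta_t$, and also from $\theta_t$ back to $\theta_{t-1}$. At the last step, apply it from $\theta_{T-1}$ to $\theta_{T-1}-\eta u_T/(1-\beta_1)$ and use $F\ge F_*$. This gives
$$\begin{aligned}
\eta\langle G_t,u_t\rangle&\le F_{t-1}-F_t+\tfrac{L\eta^2}{2}\|u_t\|^2,\\
-\eta\langle G_{t+1},u_t\rangle&\le F_t-F_{t-1}+\tfrac{L\eta^2}{2}\|u_t\|^2,\\
\eta\langle G_T,u_T\rangle&\le(1-\beta_1)(F_{T-1}-F_*)+\tfrac{L\eta^2}{2(1-\beta_1)}\|u_T\|^2 .
\end{aligned}$$
Add the first line to $\beta_1$ times the second, sum over $t<T$, and add the third. The values of $F$ telescope, and (4) yields
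$$\sum_{t=1}^T\langle G_t,u_t-\beta_1u_{t-1}\rangle\le\frac{(1-\beta_1)(F_0-F_*)}{\eta}+\frac{(1+\beta_1)\kappa^2\eta L}{2\omega}\,Q.\tag{7}$$

For the remainder, use $(x-y)^2\le|x^2-y^2|$, valid for $x,y\ge0$. With (5), it gives $|D_t-D_{t-1}|\le\sqrt{w_t}\max(|g_t|,\kappa D_{t-1})$. By (4) and (2),
$$|r_t|\le\frac{\kappa}{\sqrt{V_t}}\max\big(|g_tu_{t-1}|,\ \kappa|m_{t-1}|\big)\le\kappa^2|b_{t-1}|\max\Big(\frac{|a_t|}{\sqrt\omega},\frac1{\sqrt{\beta_2}}\Big).$$
Both $\beta_1$ and $\beta_1/\sqrt{\beta_2}$ are at most $\sqrt{\beta_1}$. Using $|G_t|\le C$ and $2xy\le x^2+y^2$, we obtain
$$\beta_1\sum_{t=1}^T\langle G_t,r_t\rangle\le\frac{\sqrt{\beta_1}\,\kappa^2C}{2\sqrt\omega}\Big(Q+\sum_{t=1}^T\|a_t\|^2+dT\omega\Big).\tag{8}$$
Each of the three terms in parentheses has expectation at most $qd\Lambda$, by Lemma 2 and $\omega\le-\ln\beta_2$. By (6), the left sides of (7) and (8) add up to $(1-\beta_1)P$. Taking expectations proves the lemma. ∎

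**Lemma 4 (Recovering the gradient norm).**
$$\sum_{t=1}^T\mathbb E\|G_t\|^2\le2M\,\mathbb EP+\frac{4\kappa^4M^2d\Lambda}{\sqrt\omega}.$$

*Proof.* Fix a step and a coordinate, and drop the indices of $G,g,D,a$. Let $K=4M/3$ and define
$$A=\sqrt{\psi_t\big((1-w_t)\hat v_{t-1}+w_tR^2\big)} .$$
This quantity is known before step $t$, and $A\ge\sqrt\omega R/\kappa$ by (3). We bound the two parts of
$$G^2=\frac KAG^2+\Big(1-\frac KA\Big)G^2 .$$

For the first part, $(D-A)^2\le|D^2-A^2|\le w_t|g^2-R^2|$, whose conditional mean is at most $2w_tR^2$. Put
$$e=G-A\,\mathbb E_{t-1}[g/D]=\mathbb E_{t-1}[(D-A)g/D].$$
Cauchy–Schwarz and (4) give $e^2\le2\kappa^2R^2\,\mathbb E_{t-1}a^2$. Multiply $Ge\le G^2/3+3e^2/4$ by $2M/A$ and rearrange:
$$\frac KAG^2\le2M\,\mathbb E_{t-1}[Gg/D]+\frac{3\kappa^3MR}{\sqrt\omega}\,\mathbb E_{t-1}a^2.\tag{9}$$

For the second part, the tangent inequality $x^{-1/2}\ge1-(x-1)/2$ gives $1-K/A\le(A^2-K^2)/(2K^2)$. Since $|G|\le K$ and $\psi_t(R^2)\le K^2$,
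$$\Big(1-\frac KA\Big)G^2\le\tfrac12(A^2-K^2)_+\le\tfrac12(1-w_t)(\hat v_{t-1}-R^2)_+ .$$
The right side is zero for $t=1$. For $t\ge2$, we have $\hat v_{t-1}-R^2\le\operatorname{Av}^{\beta_2}_{t-1}(\xi)$, where
$$\xi_k=g_k^2-\bar g_k^2-\Phi=2\bar g_kz_k+z_k^2-\Phi .$$
These are martingale differences with $\mathbb E\xi_k^2\le4C^2\Phi+2\Phi^2\le2R^4$. Lemma 1 and (2) therefore give
$$\mathbb E\Big[\Big(1-\frac KA\Big)G^2\Big]\le R^2(1-w_t)\sqrt{w_{t-1}}\le R^2\sqrt{w_t}\le\frac{R^2w_t}{\sqrt\omega}.\tag{10}$$

Sum (10) and the expectation of (9) over steps and coordinates. By Lemma 2, the error terms total at most $(3\kappa^3MR+R^2)\,d\Lambda/\sqrt\omega$. Now use $R\le\kappa M$. ∎

Substituting Lemma 3 into Lemma 4, and using $C\le M$ and $\kappa\ge1$, gives (1). This proves Proposition 2. ∎

## C Why the Printed Convergence Bounds Need Correction

Appendices A and B do not use this section.

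**Proof of Proposition 3.** Take $F'(\theta)=\max(-1,\min(1,\theta))$, exact gradients $\bar g_t=F'(\theta_{t-1})$, and $\theta_0=0$. Consider the event that $0<z_1^2<\Phi$ and $|z_t|\le1/2$ for all $t\le T$. The first condition has probability greater than $2/3$. The second fails with probability at most $4T\Phi=1/6$. The event thus has probability at least $1/2$, and on it $|\theta_1|=\eta|z_1|/\sqrt{\gamma'}$.

On this event, suppose $2\le t\le T$ and $|\theta_1|,\dots,|\theta_{t-1}|\ge1$. Then $1/2\le|g_k|\le3/2$ for $2\le k\le t$. These gradients carry at least half the weight in $\hat v_t$, so $D_t^2\ge1/8-\Phi\ge1/16$. Hence $|\theta_t-\theta_{t-1}|\le6\eta$.

For each outcome in the event, $|\theta_1|\ge1+6\eta T$ once $\gamma'$ is small enough. Induction then gives $F'(\theta_t)^2=1$ for $1\le t<T$. By Fatou's lemma, the lower limit is at least $(T-1)/(2T)\ge1/4$. ∎

**The parameter $\delta$.** Consider TSL's bound for DP-Adam without momentum, and multiply the losses, $C$ and $\sqrt\epsilon$ by $\lambda>0$. The iterates do not change. The left side and the second term of the bound scale as $\lambda^2$. The printed threshold for $\delta$ also scales as $\lambda^2$, so the first term $2\delta(F_0-F_*)/(\eta T)$ scales as $\lambda^3$.

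If the bound held with that threshold, letting $\lambda\to0$ would remove its first term. Taking $\beta_2=1-1/T$ and $\eta\to0$ would then give $\|\nabla F(\theta_0)\|^2=O(\ln T/\sqrt T)$ for all large $T$. This is false at any noncritical $\theta_0$.

## D Limitations

Proposition 1 is the full consistency theorem of TSL. Proposition 2 gives their convergence results with the corrections described in §3, since the literal statements do not hold. We show that the DP-AdamBC bound must depend on $\gamma'$, but do not claim that the factor $\kappa^4$ is optimal. Like the original analysis, Proposition 2 excludes clipping bias and omits the initialization correction of the first moment. We neither use nor reprove TSL's tail bounds for $\hat v_t$ (their Propositions 3 and 4).
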